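# Response Time and Noise Gain of Linear Max-Min Fair Rate Control in Tandem Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Abraham and Kumar proved that a distributed stochastic approximation algorithm converges to the max-min fair rates when link capacities are noisy. We determine how far its speed can be improved within the class of *linear link laws*. In such a law, every link applies the same causal linear filter, possibly time varying, to its own measurements of spare capacity.

We consider synchronous updates on tandem networks with $L$ links and at most $L$ sessions per link. Response time and noise gain are measured in the worst case, for small perturbations of an equilibrium without ties. On these networks the fair rates do not amplify a change in one capacity. Nevertheless, every linear link law with response time polynomial in $L$ amplifies noise by a factor exponential in $L$. Among those that do not amplify noise, the least response time is
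$$\exp\big(\Theta(L^{1/4}(\ln L)^{3/4})\big).$$
The upper bound uses an integrator of small fractional order. We also treat the original nonlinear algorithm, with a common gain sequence of order at least $1/k$. On a tandem with three sessions per link and uniform noise, it takes exponentially long to settle, although $O(L\ln L)$ samples suffice for a centralised computation.

## I. Introduction

In explicit rate control of ABR sessions, each link advertises a rate. A session sends at the smallest rate advertised on its route, or at its Minimum Cell Rate (MCR) if that is larger. The links can reach the max-min fair allocation without tracking session bottlenecks, simply by adjusting their advertised rates in proportion to their spare capacities. This scheme goes back to Hayden [9]; see also [11].

Abraham and Kumar [1], [3] showed that, with decreasing gains, the scheme converges almost surely even if the spare capacities are noisy. Voice and Raina [16] proved global stability of a related protocol without delays, and local stability with delays when each route has one bottleneck. Zhang et al. [17] proved delay-independent stability for fixed bottleneck assignments. The proofs in [1] and [16] take one bottleneck level at a time and treat the lower levels as a vanishing perturbation. They do not quantify how a disturbance grows as it passes through many levels.

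In general networks the fair allocation itself can be exponentially sensitive, as Afek et al. [4] showed. Ros-Giralt et al. [14] develop a calculus for such static sensitivities. On a tandem (a line of links) there is no static amplification, so any amplification is caused by the algorithm.

Dynamic amplification along a chain is known in vehicle control as string instability. Limitations of time-invariant controllers were obtained by Seiler et al. [15], Middleton and Braslavsky [10], and Pates and Yamamoto [13]. Farnam and Sarlette [7] rule out length-independent error bounds in a discrete-time vehicle model, even for nonlinear or time-varying controllers. These are the closest results that we know. They concern different dynamics, and we know of no earlier trade-off between speed and noise gain, as a function of network size, for max-min rate control.

In this paper we obtain that trade-off for linear link laws on tandems, with synchronous updates and small perturbations of an equilibrium without ties. Suppose that there are $L$ links and at most $n\ge L$ sessions per link. A response time of $n^p$, $p\geq1$, forces a noise gain of at least $n^{-2-p/2}e^{cL/p^3}$ (Theorem IV.1). The law may vary with time, have unlimited memory, and be tuned to $L$ and $n$. For $30\le p\le n$, a fractional integrator achieves this response time with gain at most $8e^{c'L/p^3}$ (Theorem IV.2). Here $c$ and $c'$ are absolute constants. The two bounds give the optimal response time stated in the abstract. Theorem V.1 treats the algorithm of [1] directly, without linearisation and from any initial state.

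## II. Max-Min Fair Allocation in a Tandem

### A. The Model and Notation

The links are $1,\dots,L$, and link $l$ has mean available capacity $C_l$. Session $s$ has route $\mathcal L_s$ and MCR $\mu_s$. The set of sessions through link $l$ is $\mathcal S_l$, and $n_l=|\mathcal S_l|$. The network is a **tandem** if every route consists of consecutive links.

A vector $\eta$ of link control parameters produces the session rates and link flows
$$r_s(\eta)=\max\Big(\mu_s,\min_{l\in\mathcal L_s}\eta_l\Big),\qquad f_l(\eta)=\sum_{s\in\mathcal S_l}r_s(\eta).$$
We use max-min fairness with MCRs only through the following result.

**Theorem II.1** ([2]; see [1, Theorems II.1 and III.1]): If $f(\eta^*)=C$, then $r^*=r(\eta^*)$ is the unique max-min fair rate vector.

Throughout, $\|\cdot\|$ is the maximum absolute row sum of a matrix, $\delta_{ij}$ is the Kronecker delta, and $\mathrm i=\sqrt{-1}$.

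### B. Sensitivity of the Fair Rates

**Definition II.1:** A network is **regular** if $f(\eta^*)=C$ has a solution with the following properties.

(i) For each session, either $\mu_s>\min_{l\in\mathcal L_s}\eta^*_l$, or $\mu_s<\min_{l\in\mathcal L_s}\eta^*_l$ and the minimum is attained at exactly one link. In the second case that link **controls** the session.

(ii) Each link $l$ controls $m_l\ge1$ sessions.

Let $A_{lj}$ be the number of sessions that are controlled by $j$ and use $l$. For all small $x$,
$$f(\eta^*+x)=C+Ax. \tag{1}$$
We have $A_{jj}=m_j$, and an off-diagonal entry $A_{lj}$ can be nonzero only if $\eta_l^*>\eta_j^*$. Thus $A$ is triangular after reordering the links, and it is invertible. The entry $(A^{-1})_{il}$ is the derivative, with respect to $C_l$, of the fair rate of a session controlled by $i$.

**Proposition II.1:** In a regular tandem, $|(A^{-1})_{il}|\le1$ for all $i,l$.

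This is a form of the classical total unimodularity of interval matrices. A proof is included in Appendix B.

### C. A Family of Tandems

Given $L$ and $n$, let $h\ge2$ and $m\ge1$ be integers with $mh\le n$. The tandem $\mathcal N(h,m)$ is defined as follows.

- For each $i\le L$ there are $m$ sessions with MCR zero on the links $i,\dots,\min(i+h-1,L)$.
- One-link sessions with MCR $L+1$ are added until every link carries exactly $n$ sessions.
- The capacities are $C=f(\eta^*)$, where $\eta_l^*=l$.

This network is regular, with $A_{lj}=m$ for $0\le l-j<h$ and $A_{lj}=0$ otherwise. We write
$$B_h(w)=1+w+\dots+w^{h-1}.$$
Call $\eta$ **nearly fair** if $|r_s(\eta)-r_s^*|<1/2$ for all $s$.

**Lemma II.1:** In $\mathcal N(h,m)$, the vector $\eta^*+x$ is nearly fair if and only if $|x_l|<1/2$ for all $l$. In that case (1) holds.

*Proof:* If all $|x_l|<1/2$, the parameters are increasing in $l$ and lie in $(0,L+1)$. This gives near fairness and (1).

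Conversely, let $\eta$ be nearly fair, and let $\rho_i$ be the rate of the sessions with MCR zero that start at $i$. Then $\eta_i\ge\rho_i>i-1/2$ for every $i$. Hence $\eta_l>i+1/2>\rho_i$ for $l>i$, which forces $\rho_i=\eta_i$. □

## III. Rate Control as Linear Filtering

At time $k=0,1,\dots$, link $l$ measures its spare capacity
$$e_l(k)=C_l+\omega_l(k)-f_l(\eta(k)).$$
As in [1], $\omega_l(k)$ accounts for both capacity fluctuations and measurement errors. The algorithm of [1], with a common gain sequence, is
$$\eta_l(k+1)=\Big[\eta_l(k)+\frac{\alpha(k)}{n_l}\,e_l(k)\Big]_0^{C_l^{max}}, \tag{2}$$
where the brackets denote truncation to $[0,C_l^{max}]$ and $C_l^{max}>C_l$.

**Definition III.1:** A **linear link law** is an update rule
$$\eta_l(k)=\eta_l(0)+\sum_{j<k}K(k,j)\,e_l(j).$$
The real kernel $K$ is arbitrary. It may depend on $L$, on $n_l$, and on an upper bound $n$ for the number of sessions per link. Otherwise it is the same at all links and in all networks.

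Away from the truncation limits, (2) is the law $K(k,j)=\alpha(j)/n_l$. The definition also covers momentum, proportional and derivative terms, linear filtering of the measurements or advertised rates, and gain resets at predetermined times.

Start a regular network at $\eta(0)=\eta^*$ and put $x=\eta-\eta^*$. As long as (1) applies, the network obeys the **small-signal equations**
$$x_l(k)=\sum_{j<k}K(k,j)\big(\omega_l(j)-(Ax(j))_l\big). \tag{3}$$
Write their solution as
$$x_i(k)=\sum_l\sum_{j<k}W_{il}(k,j)\,\omega_l(j).$$

In this section and the next, and in the proofs of Theorems IV.1 and IV.2, we assume that $n\ge L\ge128$. We also fix a tolerance $\epsilon\in[n^{-2},1/2]$.

**Definition III.2:** Consider all regular tandems with $L$ links and at most $n$ sessions per link. The **response time** $\tau$ of a law is the least integer such that, in all these networks,
$$\Big|\sum_{j<k}W_{il}(k,j)-(A^{-1})_{il}\Big|\le\epsilon\qquad\text{for all } i,l \text{ and all } k\ge\tau .$$
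The **noise gain** $G$ is the supremum, over these networks and all $i,l,k$, of
$$\Big(\sum_{j<k}W_{il}(k,j)^2\Big)^{1/2}.$$

Thus $\tau$ is the time needed to follow a small step in one capacity, to within $\epsilon$ times the step. The gain $G$ is the largest standard deviation of a session rate per unit standard deviation of i.i.d. noise at one link.

For comparison, consider the centralised update $\eta(k+1)=\eta(k)+A^{-1}e(k)$. It gives $x(k+1)=A^{-1}\omega(k)$. By Proposition II.1, it has $\tau=1$ and $G\le1$.

## IV. The Trade-off between Response Time and Noise Gain

### A. The Lower Bound

**Theorem IV.1:** Let $p\ge1$. Every linear link law with $\tau\le n^p$ has
$$G\ \ge\ G_0:=n^{-2-p/2}\exp\Big(\frac{L}{(500p)^3}\Big).$$
A gain of at least $G_0$ occurs in one of the networks $\mathcal N(h,m)$, for noise at link 1, at a time $k\le\tau$.

The proof is in Appendix A. A time-varying law has no transfer function, so we study the matrix polynomial $F(\lambda)=(I+\lambda K)^{-1}K$ instead. A small noise gain in $\mathcal N(h,m)$ bounds $F$ at the points $\lambda=mB_h(w)$, for $|w|$ up to nearly 1. These points cover a wide annulus, apart from a thin sector about the negative real axis.

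A short response time limits the degree of $F$, so the bound extends across the sector and to the disc inside the annulus. But then a step at link 1 dies out before it reaches link $L$, and the law fails to track. The extension is a Phragmén–Lindelöf argument, of a kind that is classical for resolvents of Volterra operators [8].

The theorem has a direct consequence for the nonlinear network.

**Corollary IV.1:** Take a law and the corresponding network from Theorem IV.1, started at $\eta^*$. Let the $\omega_1(k)$ be i.i.d. uniform on $[-\sigma,\sigma]$, with no other noise. The probability that $\eta(k)$ is nearly fair for all $k\le\tau$ is at most $1/(\sigma G_0)$.

*Proof:* On this event (3) is exact and all $|x_i(k)|<1/2$, by Lemma II.1. In the solution of (3), some $x_i(k)$ with $k\le\tau$ is a combination of the $\omega_1(j)$ whose coefficient vector has Euclidean norm at least $G_0$. Every hyperplane section of the unit cube has volume at most $\sqrt2$ [5]. The density of this combination is therefore at most $\sqrt2/(2\sigma G_0)$. □

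### B. A Matching Algorithm

For $0<\beta<1$, define weights $g_t$ by
$$\sum_{t\ge1}g_t\zeta^t=(1-\zeta)^{-\beta}-1,\qquad\text{that is,}\qquad g_t=\frac{\beta(\beta+1)\cdots(\beta+t-1)}{t!}.$$

**Algorithm IV.1:** At each time $k\ge1$:

1. Each link sets
$$\eta_l(k)=\eta_l(0)+\frac1{32Ln}\sum_{j<k}g_{k-j}\,e_l(j).$$
2. Each session sends at rate $r_s(\eta(k))$.

Taking $\beta=1$ would give an ordinary integrator with constant gain. For small $\beta$ the filter has a small, nearly constant phase lag over a wide band of frequencies. This design principle goes back to Bode [6].

**Theorem IV.2:** Let $30\le p\le n$ and $\beta=9/p$. Algorithm IV.1 has
$$\tau\le n^p,\qquad G\le 8\cdot2^{(30/p)^3L}.$$

The proof is in Appendix B. At each frequency, the responses of a tandem are differences of points in a plane polygon, to which each link adds at most one point. If the phase lag is $\phi$, the isoperimetric inequality shows that order $\phi^{-3}$ additions are needed to enlarge the polygon by a constant factor.

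**Theorem IV.3:** Let $n=L$, and let $\tau^*(L)$ be the least response time of a linear link law with $G\le1$. As $L\to\infty$,
$$\ln\tau^*(L)=\Theta\big(L^{1/4}(\ln L)^{3/4}\big).$$

*Proof:* For the lower bound, apply Theorem IV.1 with $p=\max(1,\ln\tau^*/\ln L)$. This gives
$$\tfrac52\,p\ln L\ \ge\ L/(500p)^3.$$
Hence $p\ge c(L/\ln L)^{1/4}$ for an absolute constant $c>0$. For large $L$ this exceeds 1, so $\ln\tau^*=p\ln L$.

For the upper bound, apply Theorem IV.2 with $p=(L/\ln L)^{1/4}$. Let $N=\lceil G^2\rceil$, where $G$ is the gain of the resulting law. Hold the parameters fixed over blocks of $N$ steps, and make one update per block, using the mean measurement in the block. This is again a linear link law. Its noise gain is $G/\sqrt N\le1$. Its response time is at most $NL^p=\exp(O(L/p^3+p\ln L))$, as required. □

## V. Stochastic Approximation on an Example Network

We now return to iteration (2), including the truncation and all changes of bottleneck. Take the network $\mathcal N(3,1)$ with $n=3$ and any $L\ge3$. Every route has at most three links, and every link carries three sessions.

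By Theorem II.1 and Lemma II.1, $f(\eta)=C$ has a unique solution. The convergence theorem of [1] therefore applies, under its conditions on the gains and the noise.

**Theorem V.1:** Run (2) on this network from any fixed initial state, with deterministic gains $\alpha(k)>0$ such that $\sum_k\alpha(k)=\infty$. Let all the $\omega_l(k)$ be independent, with $\omega_1(k)$ uniform on $[-\sigma,\sigma]$. Then, for every $k$,
$$P\big(\eta(j)\text{ is nearly fair for all }j>k\big)\ \le\ \frac{180}{\sigma\,\alpha(k)}\Big(\frac9{10}\Big)^{L/2}.$$

The proof is in Appendix C. The explicit gain sequences proposed in [1] all satisfy $\alpha(k)\ge1/(k+1)$. For any such sequence, settling with probability at least $1/2$ requires
$$k+1\ \ge\ \frac{\sigma}{360}\Big(\frac{10}{9}\Big)^{L/2}.$$

The samples contain the necessary information much earlier. Suppose that all the noise variables have mean zero and are bounded by $\sigma$, and let $\bar\omega(j)$ be the mean of the first $j$ noise vectors. Proposition II.1 and Hoeffding's inequality give
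$$P\big(|(A^{-1}\bar\omega(j))_i|\ge1/2\big)\le2e^{-j/(8L\sigma^2)}.$$
Now sum over $i$ and $j>k$, and use Lemma II.1 and Theorem II.1. Except with probability $16L^2\sigma^2e^{-k/(8L\sigma^2)}$, the fair rates for the averaged capacities $C+\bar\omega(j)$ are within $1/2$ of $r^*$ for all $j>k$. For fixed $\sigma$, therefore, $O(L\ln L)$ samples per link suffice.

## VI. Conclusion

The convergence proved in [1] can take exponentially long on a tandem whose fair rates are well conditioned. No choice of a common gain sequence or linear filter gives both a polynomial response time and a polynomial small-signal noise gain on all regular tandems with $n=L$. Without noise amplification, the best response time is $\exp(\Theta(L^{1/4}(\ln L)^{3/4}))$.

These results are asymptotic, and their constants are too large to say much about short networks. Theorem IV.2 concerns the small-signal equations, and we have not proved global convergence of Algorithm IV.1. The lower bound does not cover nonlinear laws, laws that depend on the position of a link, or switches that exchange further information. It would be useful to know which of these freedoms is enough for polynomial performance.

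## Appendix A: Proof of Theorem IV.1

Every link of every network $\mathcal N(h,m)$ carries $n$ sessions, so all these links use the same kernel $K$. Restrict time to $0,\dots,\tau$. Then $K$ is a strictly lower triangular matrix of order $\tau+1$, and
$$F(\lambda)=(I+\lambda K)^{-1}K=\sum_{j=0}^{\tau-1}(-\lambda)^jK^{j+1}$$
is a polynomial of degree less than $\tau$.

In a given network, write $W_l$ for the matrix $(W_{l1}(k,j))_{0\le k,j\le\tau}$, with zero entries for $j\ge k$. Let $G_1$ be the largest Euclidean norm of a row of any $W_l$ in any $\mathcal N(h,m)$. Put $\Gamma=\sqrt\tau\,G_1$. By the Cauchy–Schwarz inequality, $\|W_l\|\le\Gamma$ in all these networks.

**Lemma A.1:** Let $h\ge2$, $mh\le n$, $|w|\le1$ and $n^2\Gamma|w|^L\le1$. Then $\|F(mB_h(w))\|\le2L\Gamma$.

*Proof:* In $\mathcal N(h,m)$, equation (3) gives
$$W_l=K\Big(\delta_{l1}I-m\sum_{d=0}^{h-1}W_{l-d}\Big),$$
with $W_l=0$ for $l\le0$. Define
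$$V(w)=\sum_{l=1}^LW_lw^{l-1},\qquad E(w)=\sum_{\substack{1\le l\le L,\ 0\le d<h\\ l+d>L}}W_l\,w^{l+d-1}.$$
Multiplying the equations by $w^{l-1}$ and summing gives $(I+mB_h(w)K)V(w)=K(I+mE(w))$. Hence
$$V(w)=F(mB_h(w))\,(I+mE(w)). \tag{4}$$
The sum $E(w)$ has at most $h^2/2$ terms, and $mh^2\le n^2$. Thus $\|mE(w)\|\le n^2\Gamma|w|^L/2\le1/2$, and $\|(I+mE(w))^{-1}\|\le2$. Since $\|V(w)\|\le L\Gamma$, the lemma follows. □

**Lemma A.2:** Let $q\ge4$ be an integer, $H=100q$ and $\phi=\pi/(3q)$. Suppose that $1/2\le|\nu|\le1$ and $|\arg\nu|\le\pi-\phi$. Then $\nu=B_h(w)$ for some $h\in\{2,H\}$ and some $w$ with $|w|\le e^{-1/H^3}$.

*Proof:* If $|\arg\nu|\le\phi$, take $h=2$ and $w=\nu-1$. Since $\phi\le\pi/6$,
$$|w|^2\le1+|\nu|^2-\sqrt3\,|\nu|<1/2,$$
which suffices.

Otherwise we may assume, by conjugation, that $\phi\le\arg\nu\le\pi-\phi$. Then
$$\operatorname{Im}\nu\ge\tfrac12\sin\phi\ge\frac1{3q}>\frac{33}H.$$
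For $|y|\le1$ put
$$s=\frac{2\pi\mathrm i+y}{H},\qquad t=\nu(e^s-1),\qquad \Psi(y)=\log(1+t).$$
Since $H\ge400$ and $|s|\le7.3/H$, we have
$$|e^s-1-s|\le\frac{64}{H^2},\qquad |t|\le\frac8H,\qquad|\log(1+t)-t|\le\frac{64}{H^2}.$$
In particular $|\Psi(y)|\le9/H$. By Brouwer's theorem, $\Psi$ has a fixed point $y$, and $|y|\le9/H$. The same estimates give
$$\Big|y-\frac{2\pi\mathrm i\nu}{H}\Big|\le\frac{64+64+9}{H^2}.$$
Therefore $\operatorname{Re}y\le(-66\pi+137)/H^2\le-1/H^2$.

Let $w=e^s$ at this fixed point. Then $|w|\le e^{-1/H^3}<1$ and $w^H=e^y=1+\nu(w-1)$. Dividing $w^H-1$ by $w-1$ gives $B_H(w)=\nu$. □

**Proof of Theorem IV.1:** Let $q=\lceil2p+2\rceil$, so that $4\le q\le5p$. Take $H$ and $\phi$ as in Lemma A.2. Since $\tau\le n^p$ and $H\le500p$, it suffices to prove that
$$\Gamma\ge n^{-2}e^{L/H^3}. \tag{5}$$

In $\mathcal N(2,1)$ we have $(A^{-1})_{L1}=(-1)^{L-1}$. The definition of $\tau$, applied to the last row of $W_L$, shows that
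$$\|W_L\|\ge1/2\qquad\text{in }\mathcal N(2,1). \tag{6}$$
Thus $\Gamma\ge1/2$, which proves (5) if $L\le H^3$.

Suppose now that $L>H^3$ and that (5) fails. Put $M=2L\Gamma$ and $R=\lfloor n/H\rfloor$. Since $n>H^3\ge400^3$, we have $R\ge3\sqrt n$ and $2R+2\le n$. Since (5) fails, Lemma A.1 applies to every $w$ with $|w|\le e^{-1/H^3}$.

First let $3\le|\lambda|\le R$ and $|\arg\lambda|\le\pi-\phi$. Take $m=\lceil|\lambda|\rceil$ and $\nu=\lambda/m$. Then $mH\le n$, and Lemmas A.1 and A.2 give
$$\|F(\lambda)\|\le M. \tag{7}$$

Next, Lemma A.1 with $h=2$ and $m=1$ gives $\|F(1+w)\|\le M$ for $|w|\le1/2$. Apply the maximum principle to $w^{-\tau}F(1+w)$ on $|w|\ge1/2$, including infinity. It gives $\|F(1+w)\|\le M(2|w|)^\tau$ there. Hence
$$\|F(\lambda)\|\le Mn^\tau\qquad\text{for }|\lambda|=R. \tag{8}$$

Let $D=2\tau\ln n$, and note that
$$D\le n^{p+1}\le n^{q/2}\le(R/3)^q. \tag{9}$$
Consider the entire matrix function
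$$\Phi(\lambda)=F(\lambda)\exp\big(-D(-\lambda/R)^q\big)$$
on the compact region
$$\Omega=\{|\lambda|\le3\}\ \cup\ \{|\lambda|\le R,\ |\arg(-\lambda)|\le\phi\}.$$
In the sector, $\operatorname{Re}\,(-\lambda/R)^q\ge\frac12|\lambda/R|^q$, because $q\phi=\pi/3$. The boundary of $\Omega$ has three parts.

- On the two radial segments, $\|\Phi\|\le M$ by (7).
- On the arc of radius $R$, $\|\Phi\|\le Mn^\tau e^{-D/2}=M$ by (8).
- On the arc of radius 3, $\|\Phi\|\le eM$ by (7) and (9).

The maximum principle gives $\|\Phi\|\le eM$ throughout $\Omega$. Using (9) again, we get $\|F(\lambda)\|\le e^2M$ for $|\lambda|\le3$.

Finally, (4) is a polynomial identity, and $E(w)$ is divisible by $w^L$. In $\mathcal N(2,1)$, therefore, $W_L$ is the coefficient of $w^{L-1}$ in $F(1+w)$. Cauchy's estimate on $|w|=2$ gives
$$\|W_L\|\le e^2M\,2^{1-L}=4e^2L\,\Gamma\,2^{-L}<\frac{4e^2}{n}<\frac12 .$$
This contradicts (6). □

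## Appendix B: Proof of Theorem IV.2

We identify the plane with $\mathbb C$. Convex polygons may be degenerate, and the perimeter of a segment is twice its length.

**Lemma B.1:** In a regular tandem, fix a link $i$ and complex numbers $T_1,\dots,T_L$. Let $v$ solve
$$v_j=\frac{T_j}{m_j}\Big(\delta_{ij}-\sum_{l\ne j}v_lA_{lj}\Big),\qquad j=1,\dots,L. \tag{10}$$
There are convex polygons $Q_0\subseteq\dots\subseteq Q_J$, with $J<L$, such that:

(i) $Q_0$ is the segment from $0$ to $T_i/m_i$.

(ii) $Q_{t+1}$ is the convex hull of $Q_t$ and one point $(1-T_j)z+T_jz'$, for some $j$ and some $z,z'\in Q_t$.

(iii) $|v_l|\le\operatorname{diam}Q_J$ for every $l$.

*Proof:* Let link $l$ join nodes $l-1$ and $l$. Assign points $z_0,\dots,z_L$ to the nodes by $z_{i-1}=0$ and $z_l-z_{l-1}=v_l$.

Process the links in order of nonincreasing $\eta_l^*$. When $j$ is reached, all other links used by the sessions that it controls have already been processed. By (10), $v_j=0$ for links processed before $i$, and $v_i=T_i/m_i$.

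From then on, let $\mathcal I$ be the maximal interval of processed links that contains $i$. We maintain two properties: processed links outside $\mathcal I$ have $v_l=0$, and the points of all nodes of $\mathcal I$ lie in the current polygon. Both hold initially, with the polygon $Q_0$.

Let $j$ be the next link. Suppose first that it is not adjacent to $\mathcal I$. Then an unprocessed link separates it from $\mathcal I$, so the sessions that it controls avoid $\mathcal I$. Hence $v_j=0$.

Suppose next that $j$ is adjacent to $\mathcal I$ on the right. A session controlled by $j$ has its left end at some node $a$ of $\mathcal I$. The sum of $v_l$ over its links other than $j$ is $z_{j-1}-z_a$. Let $z'$ be the mean of $z_a$ over these $m_j$ sessions. It lies in the current polygon, and (10) gives
$$z_j=(1-T_j)z_{j-1}+T_jz'.$$
Adjoin this point to the polygon. Any processed links to the right of $j$ that now join $\mathcal I$ have $v_l=0$, so their nodes are also assigned the point $z_j$. Both properties are preserved.

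If $j$ is adjacent on the left, the same argument gives $z_{j-1}=(1-T_j)z_j+T_jz'$, where $z'$ is the mean over the right ends of the sessions.

At the end, all the points $z_l$ lie in the last polygon. This proves (iii). □

**Proof of Proposition II.1:** Row $i$ of $A^{-1}$ solves (10) with all $T_j=1$. In this case the polygon never grows, so $|v_l|\le1/m_i\le1$. □

The next proof compares two growing quantities by the Cauchy–Schwarz inequality. We take this device from the maximum overhang bound of Paterson et al. [12, Lemma 5.10]. There the quantities are the second moment and the spread of a mass distribution. Here they are perimeter and area.

**Lemma B.2:** Let $0<\phi\le1$. Suppose that each $T_j$ is within $1/(16L)$ of a number $T_j'\notin\{0,1\}$ with
$$\Big|\arg\frac{T_j'}{1-T_j'}\Big|\le\phi.$$
Then, in Lemma B.1, $|v_l|\le4\cdot2^{L\phi^3}|T_i|$ for every $l$.

*Proof:* At each step, first adjoin $c'=(1-T_j')z+T_j'z'$, and then adjoin $c=(1-T_j)z+T_jz'$. This can only enlarge the polygons. We bound the perimeters of the enlarged polygons, using Cauchy's formula: the perimeter is the integral of the support function over all directions.

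We claim that adjoining $c'$ to the current polygon $Q$ increases its perimeter and area by amounts $\Delta P$ and $\Delta S$ with
$$(\Delta P)^2\le\phi^3\,\Delta S. \tag{11}$$
We may assume that $c'$ is at distance $d>0$ from $Q$. Since $(c'-z)/(z'-c')=T_j'/(1-T_j')$, the triangle $zc'z'$ has angle $\pi-\psi$ at $c'$, where $0<\psi\le\phi$.

The support function increases by at most $d$. It increases only in directions that have positive inner product with both $c'-z$ and $c'-z'$. These directions form an arc of length $\psi$, so $\Delta P\le d\psi$.

Now take the point of $Q$ nearest to $c'$, and the line through it perpendicular to the segment joining it to $c'$. This line separates $c'$ from $Q$. It cuts from $zc'z'$ a triangle with apex $c'$ and height $d$, whose interior is new area. The base angles $\psi_1,\psi_2$ of this triangle sum to $\psi$. By convexity of the cotangent,
$$\Delta S\ge\tfrac12d^2(\cot\psi_1+\cot\psi_2)\ge d^2\cot(\psi/2)\ge d^2/\psi.$$
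This proves (11).

If the current perimeter is $P$, then $|c-c'|\le|z-z'|/(16L)\le P/(32L)$. Adjoining $c$ therefore adds at most $2\pi|c-c'|\le P/(4L)$ to the perimeter.

Consider a block of $b\le\min(L,\pi\phi^{-3})$ consecutive steps, which takes the perimeter from $P_0$ to $P_1$. By the isoperimetric inequality, the total area gained is at most $P_1^2/(4\pi)$. By (11) and the Cauchy–Schwarz inequality,
$$P_1-P_0\le\Big(b\phi^3\frac{P_1^2}{4\pi}\Big)^{1/2}+\frac{bP_1}{4L}\le\frac34P_1.$$
Thus $P_1\le4P_0$.

Since $\lfloor\pi\phi^{-3}\rfloor\ge2\phi^{-3}$, at most $1+L\phi^3/2$ blocks cover all the steps. The initial perimeter is at most $2|T_i|$, and the final diameter is at most half the final perimeter. The lemma follows. □

**Proof of Theorem IV.2:** For $\zeta\in\mathbb C\setminus[1,\infty)$ put
$$u=(1-\zeta)^{-\beta},\qquad\kappa=\frac{u-1}{32Ln},\qquad\theta_j=\frac{m_j}{32Ln}\le\frac1{32L},$$
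using the principal branch. Then $|\arg u|\le\phi$, where $\phi=\pi\beta\le30/p\le1$. Hence
$$1+m_j\kappa=1-\theta_j+\theta_ju$$
has real part at least $1/2$. Since $A$ is triangular up to ordering, the matrix
$$\hat W(\zeta)=\kappa(I+\kappa A)^{-1}$$
is analytic on the whole slit plane. It extends continuously to each side of $(1,\infty)$. By (3), $W_{il}(k,j)$ is the coefficient of $\zeta^{k-j}$ in $\hat W_{il}$.

*Noise gain.* Row $i$ of $\hat W$ satisfies $v_j+\kappa\sum_lv_lA_{lj}=\kappa\delta_{ij}$. This is (10) with
$$T_j=\frac{m_j\kappa}{1+m_j\kappa}=\frac{\theta_j(u-1)}{1-\theta_j+\theta_ju}.$$
Let $T_j'=\theta_ju/(1-\theta_j+\theta_ju)$. Then
$$|T_j-T_j'|\le2\theta_j\le\frac1{16L},\qquad\frac{T_j'}{1-T_j'}=\frac{\theta_j\,u}{1-\theta_j},\qquad|T_j'|\le1.$$
In particular $|T_i|\le2$, and Lemma B.2 gives
$$|\hat W_{il}(\zeta)|\le8\cdot2^{L\phi^3}\qquad\text{for all }\zeta\in\mathbb C\setminus[1,\infty). \tag{12}$$
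Parseval's identity, on circles of radius tending to 1, gives the stated bound on $G$.

*Response time.* Let $\xi=n^{-8/\beta}$ and $t=|1-\zeta|$. If $t\le\xi$, then $|u|=t^{-\beta}\ge n^8$, and so $|\kappa|^{-1}\le64n^2t^\beta$. Proposition II.1 gives $\|A^{-1}\|\le n$, so $\|\kappa^{-1}A^{-1}\|\le1/2$. Expanding $\hat W=(I+\kappa^{-1}A^{-1})^{-1}A^{-1}$ in a Neumann series yields
$$\|\hat W(\zeta)-A^{-1}\|\le128n^4t^\beta\le n^5t^\beta\qquad(t\le\xi). \tag{13}$$
By (12), every entry of $\hat W-A^{-1}$ is also bounded by $2^{L+4}$ on the whole slit plane.

The step response error
$$\Delta_k=\sum_{j<k}W_{il}(k,j)-(A^{-1})_{il}$$
is the coefficient of $\zeta^k$ in $(\hat W_{il}(\zeta)-(A^{-1})_{il})/(1-\zeta)$. Deform the contour in Cauchy's coefficient formula onto the two sides of the slit. The large circle contributes nothing in the limit, by (12). The same is true of the small circle about 1, by (13). Thus, for $k\ge1$,
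$$|\Delta_k|\le\frac1\pi\int_0^\xi n^5t^{\beta-1}\,dt+\frac{2^{L+4}}{\pi\xi}\int_\xi^\infty(1+t)^{-k-1}\,dt\le\frac{n^{-3}}{\pi\beta}+\frac{2^{L+4-k\xi}}{\pi k\xi}.$$
Here we used $1+\xi\ge2^\xi$ for $0\le\xi\le1$.

The first term is at most $n^{-2}/\pi$, since $1/\beta\le n$. If $k\ge\lfloor n^p\rfloor$, then $k\ge n^{p-1}$, and
$$k\xi\ge n^{1/\beta-1}\ge n^2.$$
The second term is then also at most $n^{-2}/\pi$. Hence $|\Delta_k|\le n^{-2}\le\epsilon$ for all such $k$, and $\tau\le n^p$. □

## Appendix C: Proof of Theorem V.1

Condition on all the noise variables except $\omega_1(k)$. Suppose that two values $y,y'$ of $\omega_1(k)$ both give trajectories that are nearly fair at all times $j>k$. We bound $|y-y'|$.

Let $d(j)$ be the difference of the two trajectories, and put $a_j=\alpha(j)/3$. In this network $C_l\ge l+1$. By Lemma II.1, both trajectories lie strictly inside the truncation limits for $j>k$, and both satisfy (1). Therefore
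$$d(k+1)=(a_k(y-y'),0,\dots,0)^{\mathsf T},$$
and for all $j>k$,
$$d(j+1)=(I-a_jA)\,d(j),\qquad|d_l(j)|<1\ \text{ for all } l.$$

Take $w=-\frac14+\mathrm i\sqrt{67/80}$. Then $|w|^2=9/10$ and $\operatorname{Re}B_3(w)=-1/40$. Let $X(j)=\sum_{l=1}^Ld_l(j)w^{l-1}$. The form of $A$ gives
$$X(j+1)=(1-a_jB_3(w))X(j)+a_jw^L\big(d_{L-1}(j)+(1+w)d_L(j)\big).$$
Hence
$$|X(j+1)|\ge(1+a_j/40)\,|X(j)|-3a_j|w|^L.$$
Equivalently, $Y(j)=|X(j)|-120|w|^L$ satisfies $Y(j+1)\ge(1+a_j/40)Y(j)$.

If $Y(k+1)>0$, then $Y(j)\to\infty$, because $\sum_ja_j=\infty$. This is impossible, since $|X(j)|\le L$. Therefore $a_k|y-y'|\le120|w|^L$.

The values of $\omega_1(k)$ for which the event occurs thus form a set of diameter at most $360|w|^L/\alpha(k)$. The conditional density of $\omega_1(k)$ is at most $1/(2\sigma)$, which gives the stated bound. □
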